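# Short Proofs for AdaRoPE: Why Attention Heads Rotate and Scale Differently

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) motivate head-wise rotary frequencies with a theorem on retrieval from a window: the frequency mass of any successful head lies between two bounds set by the window width. We give a shorter proof of this theorem, including the explicit constants of the original proof. After each rotation angle is replaced by its chord, the upper bound comes from summing one nonnegative product over the window, and both bounds become stronger. We also give a short proof of their two theorems on attention scaling. Bessel's inequality and a Gaussian change of measure reduce RoPE to NoPE at every temperature, which removes two growth assumptions. The critical case of the scaling theorems fails for general target lengths, and we determine exactly when it holds.

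## 1 Introduction

AdaRoPE (Wang et al., 2026) gives each attention head its own rotation frequencies and its own length-dependent temperature. Two pieces of theory support this design.

The first, which we take as the main theorem, is their Theorem 1 on the necessity of head-wise frequencies. Its lower bound is a Lipschitz estimate, and most of the work goes into the upper bound. That proof evaluates a window average through the Dirichlet kernel, bounds the kernel by a piecewise function, and majorizes this function by a secant line depending on the largest frequency. It then eliminates the largest frequency again.

The second consists of their Theorems 4 and 5, which give the temperature needed to reach a given effective sequence length. These proofs use the Hanson–Wright and von Bahr–Esseen inequalities, a separate critical truncation, an analysis of the largest of non-identically distributed logits, and cosine-integral estimates.

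Our contributions are the following.

- **A Short Proof of the Frequency Theorem.** We obtain the upper bound by summing
$$\bigl(1-\sin(\theta/2)\bigr)(1-\cos x)\ge 0$$
over frequencies and window positions. The cross term telescopes, and the other three terms are the quantities in the theorem. No kernel envelope or secant line is needed.
- **A Short Proof of the Scaling Theorems.** The mean logits of RoPE are square-summable, so RoPE and NoPE have the same deterministic limits. For NoPE, one truncation and one integration by parts suffice.
- **The Exact Critical Condition.** We give a counterexample to the critical case of the scaling theorems for prescribed targets, and replace its hypothesis by a necessary and sufficient one.

We use no result of Wang et al. Their Theorems 2 and 3 are independent of the statements above and are not treated here.

## 2 Preliminaries and Related Work

### 2.1 Rotary Position Embedding

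Split $q\in\mathbb R^d$, with $d$ even, into planar blocks $q^{(f)}$ for $0\le f<d/2$. Let $R_j$ rotate block $f$ through the angle $j\theta_f$. RoPE (Su et al., 2021) takes $\theta_f=b^{-2f/d}$ with $b>1$, and NoPE takes $\theta_f=0$.

The retrieval problem of Section 3 is due to Wang et al. (2026), and we know of no proof of their frequency theorem other than theirs. We keep their reduction to logit thresholds and their idea for the lower bound. The telescoping identity we use is the classical one behind Dirichlet's summation formula. Wu et al. (2026) obtain the related frequency scale $\pi/W$ by optimizing positional contrast.

### 2.2 Attention Scaling

For a probability vector $\alpha$ and $\beta>0$, the *effective sequence length* is
$$\mathcal E_\beta(\alpha)=\Big(\sum_i\alpha_i^\beta\Big)^{1/(1-\beta)}\quad(\beta\ne1),\qquad \mathcal E_1(\alpha)=\exp\Big(-\sum_i\alpha_i\ln\alpha_i\Big).$$

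Softmax with independent Gaussian logits is the random energy model of Derrida (1981). Giorlandino and Goldt (2025) and Chen et al. (2025) discuss its role in attention. Hayase and Karakida (2026) and Bruno et al. (2026) study critical temperatures in other models, the latter including RoPE.

The limits of the partition function, including the critical factor $1/2$, are known (Bovier et al., 2002; Ben Arous et al., 2005). We claim no novelty for Proposition 2 below. The tools are also classical: truncation (Feller, 1971), Gaussian integration by parts for Gibbs weights (Talagrand, 2011), and square-summable Gaussian shifts (Cameron and Martin, 1944). What we add is the reduction of RoPE to NoPE by such a shift.

## 3 Analysis of Rotation Frequencies

**Problem Setup.** A sequence of length $L$ has one needle at position $t$, with key and value $(k_+,v_+)$. All other tokens have key and value $(k_-,v_-)$, and $\|v_+-v_-\|=1$. The last query $q$ gives position $i$ the logit $q^{\mathsf T}R_{i-L}k_i$, with $1/\sqrt d$ absorbed into $q$. Let $o(t)$ be the softmax attention output.

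Fix an integer center $c$, an even width $W\ge0$ and a buffer ratio $r>0$. The head is *feasible* if, for $t\in\{1,\dots,L\}$,
$$
\begin{aligned}
\|o(t)-v_+\|&\le\varepsilon &&\text{when } |t-c|\le W/2 &&\text{(the window)},\\
\|o(t)-v_-\|&\le\varepsilon &&\text{when } |t-c|>(1+r)W/2 &&\text{(the exterior)}.
\end{aligned}
$$
As in the original proof, the window lies in $\{1,\dots,L\}$ and the exterior is nonempty.

**Frequency Mass and Chord Mass.** The logit of the needle is
$$s_t=\sum_f A_f\cos(\theta_ft+\varphi_f),\qquad A_f=\|q^{(f)}\|\,\|k_+^{(f)}\|,$$
for phases $\varphi_f$ independent of $t$. Put $A=\sum_fA_f$ and $a_f=A_f/A$; the proof shows that $A>0$. The *frequency mass* and the *chord mass* are
$$\mathscr M=\sum_fa_f\theta_f,\qquad m=\sum_fa_f\sin(\theta_f/2).$$

**Theorem 1 (Frequency bounds; Theorem 1 of Wang et al.).** *Let $0<\theta_f\le\pi$ for all $f$, and let $0<\varepsilon<(e^{\|q\|\|k_-\|}+1)^{-1}$. For a feasible head, put*
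$$g=\ln\frac{1-\varepsilon}{\varepsilon}-\|q\|\|k_-\|>0,\qquad h=\frac{\ln(L-1)+g}{A}.$$
*Then*
$$\frac{g/A}{\lfloor rW/2\rfloor+1}\le m\le\frac1{W+1}+1-h.\tag{1}$$
*Consequently, with $C_1=2g/A$ and $C_2=\pi(1-h)$,*
$$\frac{C_1}{rW/2+1}\le\mathscr M\le\frac{\pi}{W+1}+C_2\,\mathbf 1\Big\{\max_f\theta_f>\frac{\pi}{W+1}\Big\}.\tag{2}$$

The proof is in Appendix A.1.

**Remark 1 (The constants).** These are exactly the constants derived by Wang et al., and they depend only on $\varepsilon,L,q,k_+,k_-$. We have $C_1>0$, and $C_2\ge0$ because the proof gives $h\le1$. If $C_2=0$, any positive constant may replace it. Recovering the value of $C_2$ matters, since the upper bound would be trivial with $C_2=\pi$.

## 4 Analysis of the Scaling Factor

**Problem Setup.** Fix $\rho,\sigma>0$. Let $q,z_1,\dots,z_L$ be independent $\mathcal N(0,I_d)$ vectors, and set
$$k_i=\frac{\rho}{\sqrt d}\,q+\sigma z_i,\qquad s_i=\frac1{\sqrt d}\,q^{\mathsf T}R_{i-L}k_i,\qquad \alpha=\operatorname{Softmax}(\lambda s).$$
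The inverse temperature $\lambda=\lambda(L)\ge0$ is deterministic. Given a deterministic target $\mathcal E^*=\mathcal E^*(L)>0$, we say that $\lambda$ *attains* $\mathcal E^*$ if
$$\lim_{L\to\infty}\limsup_{d\to\infty}\ \mathbb P\big(|\mathcal E_\beta(\alpha)/\mathcal E^*-1|\ge\eta\big)=0\quad\text{for every }\eta>0.$$

Write $\tau=\sigma\lambda$ and $\ell=\sqrt{2\ln L}$, and let $\Phi$ be the standard normal distribution function. For $\xi\sim\mathcal N(0,I_L)$, define
$$w=\operatorname{Softmax}(\tau\xi),\qquad U(\tau)=\frac1L\sum_{i=1}^Le^{\tau\xi_i-\tau^2/2}.$$

The first proposition removes the position embedding from the problem.

**Proposition 1 (Reduction to i.i.d. logits).** *Under either NoPE or RoPE, $\lambda$ attains $\mathcal E^*$ if and only if $\mathcal E_\beta(w)/\mathcal E^*\to1$ in probability.*

The proof is in Appendix A.2.

**Proposition 2 (Limits for i.i.d. logits).** *For any sequence $\tau(L)\ge0$, the following limits hold in probability.*

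*(a) $U(\tau)-\Phi(\ell-\tau)\to0$.*

*(b) If $\limsup\tau/\ell<1$, then $\mathcal E_1(w)/(Le^{-\tau^2/2})\to1$.*

*(c) If $\tau/\ell\to\infty$, then $\mathcal E_\beta(w)\to1$ for every $\beta>0$.*

The proof is in Appendix A.3.

Let $\nu=\min\{\beta,1/\beta\}$, and for $\beta\ne1$ let $p=1/(\nu^{-1}-1)$. The schedules of Wang et al. have the form
$$\lambda=\sqrt{\frac{2}{\beta\sigma^2}\ln\frac{K\,\big(L+O(e^{C\lambda})\big)}{\mathcal E^*}}.\tag{3}$$
Their error term is zero for NoPE, and has $C=\rho\max\{1,\beta\}$ for RoPE. We allow any constant $C$ in both cases.

**Theorem 2 (Scaling under NoPE and RoPE; cf. Theorems 4 and 5 of Wang et al.).** *Under either NoPE or RoPE, the following hold.*

*(i) If $\liminf\ln\mathcal E^*/\ln L>1-\nu$ and (3) holds with $K=1$, then $\lambda$ attains $\mathcal E^*$.*

*(ii) Suppose that $\beta\ne1$, that $\ln\mathcal E^*/\ln L\to1-\nu$, and that (3) holds with $K=2^p$. Then $\lambda$ attains $\mathcal E^*$ if and only if*
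$$\ln\mathcal E^*=(1-\nu)\ln L+o(\sqrt{\ln L}).\tag{4}$$

*(iii) If $\mathcal E^*\to1$ and $\lambda/\sqrt{\ln L}\to\infty$, then $\lambda$ attains $\mathcal E^*$.*

The proof is in Appendix A.4.

**Remark 2 (Fewer assumptions).** The original RoPE theorem also assumes $\lambda\to\infty$ and $\lambda\ln L=o(e^{\rho\min\{1,\beta\}\lambda})$. Neither is needed. Parts (i) and (iii) include $\beta=1$, which the original proof does not treat. In part (ii), the constant $K$ is undefined at $\beta=1$.

**Remark 3 (The critical case).** Condition (4) is absent from the original statements. Their proof substitutes the exact critical temperature $\max\{1,\beta\}\tau=\ell$, for which (4) holds. To see that the condition is needed, take
$$\beta=2,\qquad \tau=(\ell-1)/2,\qquad \mathcal E^*=2Le^{-\tau^2}.$$
The hypotheses of (ii) and both growth assumptions hold. However, (7) below and Proposition 2(a) give $\mathcal E_2(w)/\mathcal E^*\to1/(2\Phi(1))\ne1$.

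Wang et al. also describe $\mathcal E^*$ as an asymptotic equivalent of $\mathcal E_\beta(\alpha)$. If that is taken as a hypothesis, their conclusion holds by definition. We therefore treat $\mathcal E^*$ as a prescribed target.

## 5 Conclusion

Retrieval from a window constrains the chords of the rotations directly, and the frequency theorem follows by comparing chords with angles. In the Gaussian model for attention scaling, RoPE shifts the limiting logits by a vector of bounded norm, which cannot change a deterministic limit. These two observations replace most of the estimates in the original proofs.

## A Proofs

### A.1 Proof of Theorem 1

**1. Thresholds.** If the needle has weight $\alpha_t$, then $o(t)=\alpha_tv_++(1-\alpha_t)v_-$. Feasibility therefore means $\alpha_t\ge1-\varepsilon$ on the window and $\alpha_t\le\varepsilon$ on the exterior. Each of the $L-1$ background logits has absolute value at most $\|q\|\|k_-\|$, so $\ln\frac{\alpha_t}{1-\alpha_t}$ is within $\|q\|\|k_-\|$ of $s_t-\ln(L-1)$. Hence
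$$s_t\ge\ln(L-1)+g\ \text{ on the window},\qquad s_t\le\ln(L-1)-g\ \text{ on the exterior}.$$
In particular $s_t$ is not identically zero, so $A>0$.

For real $t$, put $x_f(t)=\theta_ft+\varphi_f$ and
$$T(t)=\sum_fa_f\cos x_f(t),\qquad S(t)=\sum_fa_f\sin x_f(t).$$
Both take values in $[-1,1]$. We have $T\ge h$ on the window, so $h\le1$, and $T\le h-2g/A$ on the exterior.

**2. Lower bound.** A rotation through $\theta_f$ moves a unit vector by $2\sin(\theta_f/2)$, so $|T(t+1)-T(t)|\le2m$. The exterior is reached from an endpoint of the window in $\lfloor rW/2\rfloor+1$ steps, over which $T$ drops by at least $2g/A$. This is the left inequality of (1).

**3. Upper bound.** Since $2\sin\frac\theta2\cos x=\sin(x+\frac\theta2)-\sin(x-\frac\theta2)$,
$$0\le\sum_fa_f\Big(1-\sin\frac{\theta_f}2\Big)\big(1-\cos x_f(t)\big)=1-m-T(t)+\frac{S(t+\frac12)-S(t-\frac12)}2.$$
Sum over the $W+1$ positions of the window. The last term telescopes to at most $1$, so
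$$0\le(W+1)(1-m-h)+1.$$
This is the right inequality of (1).

**4. From chords to angles.** On $[0,\pi]$ we have $2\sin\frac\theta2\le\theta\le\pi\sin\frac\theta2$, so $2m\le\mathscr M\le\pi m$. Together with (1) and $\mathscr M\le\max_f\theta_f$, this gives (2). ∎

### A.2 Proof of Proposition 1

**1. Infinite width.** Given $q$, the variables $\xi_i=q^{\mathsf T}R_{i-L}z_i/\|q\|$ are independent standard normals, and
$$s_i=\frac\rho d\sum_f\|q^{(f)}\|^2\cos\big((L-i)\theta_f\big)+\sigma\frac{\|q\|}{\sqrt d}\,\xi_i.$$
The first term has variance at most $2\rho^2/d$, and its mean is a Riemann sum. Also $\|q\|/\sqrt d\to1$ in probability. So for fixed $L$, the vector $s$ converges in law to $\mu+\sigma\xi$. Here $\mu_i=\rho$ for NoPE, and $\mu_i=\rho J_{L-i}$ for RoPE, where
$$J_k=\int_0^1\cos(kb^{-x})\,dx=\int_{1/b}^1\frac{\cos ku}{u\ln b}\,du.$$

The effective length is continuous in the logits. By the portmanteau theorem, $\lambda$ attains $\mathcal E^*$ exactly when $\mathcal E_\beta/\mathcal E^*\to1$ in probability for the logits $\mu+\sigma\xi$. Softmax ignores a common shift, which settles NoPE.

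**2. Removing the RoPE mean.** The functions $\cos ku$, $k\ge0$, are orthogonal on $[0,\pi]$ with squared norms at most $\pi$. Bessel's inequality gives, uniformly in $L$,
$$\|\mu\|^2\le\rho^2\sum_{k\ge0}J_k^2\le\pi\rho^2\int_{1/b}^1\frac{du}{(u\ln b)^2}<\infty.$$
Let $P_\mu$ and $P_0$ be the laws of $\mu+\sigma\xi$ and $\sigma\xi$. The density $dP_\mu/dP_0=\exp\big(\mu^{\mathsf T}s/\sigma^2-\|\mu\|^2/(2\sigma^2)\big)$ has second moment $e^{\|\mu\|^2/\sigma^2}$ under $P_0$. By Cauchy–Schwarz, every event $B$ satisfies
$$P_\mu(B)^2\le e^{\|\mu\|^2/\sigma^2}P_0(B).$$
The same holds with the two laws exchanged. Thus a sequence of events has vanishing probability under one law exactly when it does under the other. Apply this to $\{|\mathcal E_\beta/\mathcal E^*-1|\ge\eta\}$. ∎

### A.3 Proof of Proposition 2

**Truncation.** Let $\psi$ be a continuous function, possibly depending on $L$. The bound $\Phi(-\ell)\le e^{-\ell^2/2}/(\ell\sqrt{2\pi})$ shows that all $|\xi_i|\le\ell$ with probability at least $1-1/\ell$. The average of the truncated variables $\psi(\xi_i)e^{\xi_i^2/2}\mathbf 1\{|\xi_i|\le\ell\}$ has mean $(2\pi)^{-1/2}\int_{-\ell}^\ell\psi$ and variance at most
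$$\frac1L\int_{-\ell}^{\ell}\psi(x)^2e^{x^2/2}\,dx\le v(\psi):=\int_{-\ell}^{\ell}\psi(x)^2e^{-\ell(\ell-|x|)/2}\,dx.$$
By Chebyshev's inequality, $v(\psi)\to0$ implies
$$\frac1L\sum_i\psi(\xi_i)e^{\xi_i^2/2}-\frac1{\sqrt{2\pi}}\int_{-\ell}^{\ell}\psi(x)\,dx\to0\quad\text{in probability}.\tag{5}$$

**(a)** Take $\psi(x)=e^{-(x-\tau)^2/2}$. Since $|\psi|\le1$, we have $v(\psi)\le4/\ell$. The average in (5) is $U(\tau)$, and the integral term is $\Phi(\ell-\tau)-\Phi(-\ell-\tau)=\Phi(\ell-\tau)+o(1)$.

**(b)** Choose $\delta\in(0,1/2)$ with $\tau\le(1-2\delta)\ell$ for large $L$, and take $\psi(x)=\tau(x-\tau)e^{-(x-\tau)^2/2}$. Then $|\psi|\le\ell$ everywhere. On $(1-\delta)\ell\le|x|\le\ell$ we have $|\psi|\le2\ell^2e^{-\delta^2\ell^2/2}\le1$ for large $L$. Hence
$$v(\psi)\le\frac4\ell+2\ell^3e^{-\delta\ell^2/2}\to0,\qquad \int_{-\ell}^\ell\psi=\tau\big(e^{-(\ell+\tau)^2/2}-e^{-(\ell-\tau)^2/2}\big)\to0.$$
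So the average in (5), which we call $V$, tends to $0$ in probability. Substituting $w_i=e^{\tau\xi_i-\tau^2/2}/(LU(\tau))$ into the entropy gives
$$\ln\mathcal E_1(w)=\ln L-\frac{\tau^2}2+\ln U(\tau)-\frac V{U(\tau)}.$$
The claim follows because $U(\tau)\to1$ by (a).

**(c)** We have $\partial w_i/\partial\xi_i=\tau w_i(1-w_i)$. Gaussian integration by parts and Jensen's inequality give
$$\tau\,\mathbb E\Big[1-\sum_iw_i^2\Big]=\mathbb E\sum_iw_i\xi_i\le\mathbb E\max_i\xi_i\le\frac1\ell\ln\mathbb E\sum_ie^{\ell\xi_i}=\ell.$$
Thus the largest weight $M(\tau)=\max_iw_i\ge\sum_iw_i^2$ tends to $1$ in probability. The same argument applies to $M(\beta\tau)$. For $\beta\ne1$,
$$\mathcal E_\beta(w)^{1-\beta}=\frac{M(\tau)^\beta}{M(\beta\tau)}\to1.$$
For $\beta=1$, Jensen's inequality gives $1\le\mathcal E_1(w)\le\mathcal E_{1/2}(w)$. ∎

### A.4 Proof of Theorem 2

By Proposition 1 we may work with $w$. Part (iii) is then Proposition 2(c).

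In (i) and (ii) we have $\mathcal E^*\to\infty$. Relation (3) says that $\mathcal E^*e^{\beta\tau^2/2}/K=L+O(e^{C\lambda})$. Since $C\lambda-\beta\sigma^2\lambda^2/2$ is bounded above, the error is negligible compared with the left side. Hence $\mathcal E^*\sim KLe^{-\beta\tau^2/2}$.

Put $\bar\tau=\max\{1,\beta\}\tau$, so that $\beta\tau^2=\nu\bar\tau^2$. Taking logarithms gives
$$\ln\mathcal E^*-(1-\nu)\ln L=\frac\nu2(\ell^2-\bar\tau^2)+O(1).\tag{6}$$
For $\beta\ne1$, the definition of $U$ gives
$$\frac{\mathcal E_\beta(w)}{\mathcal E^*}=\frac{1+o(1)}K\left(\frac{U(\tau)^\beta}{U(\beta\tau)}\right)^{1/(\beta-1)}.\tag{7}$$

**(i)** By (6), $\limsup\bar\tau/\ell<1$. Proposition 2(a) gives $U(\tau)\to1$ and $U(\beta\tau)\to1$ in probability, so (7) tends to $1$. For $\beta=1$, use Proposition 2(b).

**(ii)** By (6), $\bar\tau/\ell\to1$. The smaller of $\tau$ and $\beta\tau$ is $\nu\bar\tau$, and $U(\nu\bar\tau)\to1$ in probability because $\nu<1$. So (7) equals $(1+o_{\mathbb P}(1))\,(2U(\bar\tau))^{-p}$. By Proposition 2(a), this tends to $1$ in probability exactly when $\Phi(\ell-\bar\tau)\to1/2$, that is, when $\ell-\bar\tau\to0$. Since $\ell+\bar\tau\sim2\ell$, equation (6) shows that this is equivalent to (4). ∎
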